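# Halving the degrees of freedom in individual confidence intervals for stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a stochastic variational inequality over a polyhedron, with a strongly regular solution and a noise covariance matrix of rank $l$. We measure a confidence interval for one component of the solution in units of the largest standard error among the linear pieces of the solution map. An interval centered at the sample average solution needs, in the worst case, the full $\chi^2_l$ quantile of a confidence region. We ask how far this can be reduced by arbitrary methods whose asymptotic coverage persists under perturbations of order $N^{-1/2}$, where $N$ is the sample size. At level $1-\alpha$, the optimal squared critical value is at most $\chi^2_{(l+1)/2}(\alpha/(Cl^{3/2}))$, with $C$ an absolute constant. For fixed $l$ and $\alpha\to0$, this bound is exact up to an additive constant, so $(l+1)/2$ cannot be lowered. For fixed $\alpha<1/2$ and large $l$, the optimal value lies between $0.28\,l$ and $(1/2+o(1))\,l$. We leave that constant open, and show that upper bounds on it also bound the density of sphere packings. The shorter intervals are randomized and come from an existence argument.

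**Mathematics Subject Classification** 90C33 · 90C15 · 62F25 · 62C20

## 1 Introduction

A variational inequality asks for a point $x$ of a closed convex set $S\subset\mathbb R^n$ at which $-f(x)$ belongs to the normal cone $\mathbf N_S(x)$. Optimality conditions and equilibrium conditions both take this form. If the function is an expectation $f_0(x)=E[F(x,\xi)]$, one obtains the stochastic variational inequality (SVI)

$$0\in f_0(x)+\mathbf N_S(x). \tag{1}$$

We take $S$ to be polyhedral. A solution $x_0$ is usually estimated by a solution $x_N$ of the sample average approximation (SAA), in which $f_0$ is replaced by an average over $N$ observations. This paper asks how short a confidence interval for one component $(x_0)_j$ can be.

### 1.1 Motivation and related work

Under strict complementarity $x_N$ is asymptotically normal, and individual intervals use a $\chi^2$ quantile with one degree of freedom. Without it, the limit is a piecewise linear function of a normal vector. Confidence regions are still available [10, 11]. They use $l$ degrees of freedom, where $l$ is the rank of the covariance matrix, and so do the intervals obtained by projecting them in the manner of Scheffé [18].

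Lamm, Lu and Budhiraja [9] and Lamm and Lu [8] construct individual intervals by conditioning on a cone that contains the SAA error. In the numerical study of [8], these are about as short as the classical intervals. They are centered at the SAA solution, however, and Proposition 2 below shows that such intervals need all $l$ degrees of freedom in the worst case.

Lu and Liu [12] move the center and obtain simple intervals that are valid for each fixed problem. A guarantee of this kind says nothing about constraints that are within sampling error of being degenerate. To compare arbitrary methods, we require coverage to persist when the problem is perturbed by an amount of order $N^{-1/2}$. Requirements of this type are common in inference on nonsmooth functionals and mathematical programs [4, 5]. Ours is stronger than the guarantees in [8, 9, 12].

The question then becomes one of estimating a Lipschitz function of an $l$-dimensional normal mean. That the worst-case error has order $\sqrt l$ is known from work of Nemirovski [14] and Koltchinskii and Zhilova [7]; see Cai and Low [2] for a specific nonsmooth function. Those results hold up to constant factors, so they do not decide whether the $\chi^2_l$ quantile can be improved. We know of no earlier result that reduces the degrees of freedom over this whole class.

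### 1.2 Contributions

Let $c_l(\alpha)$ be the optimal worst-case critical value at level $1-\alpha$, defined in Sect. 2 under the two standing assumptions of [8]. Let $\chi^2_\nu(\alpha)$ be the upper $\alpha$-quantile of the $\chi^2$ distribution with $\nu>0$ degrees of freedom.

- For all $l$ and $\alpha$, $\;c_l(\alpha)^2\le\chi^2_{(l+1)/2}\big(\alpha/(Cl^{3/2})\big)$ (Theorem 1).
- For fixed $l$ and $\alpha\to0$, $\;c_l(\alpha)^2=\chi^2_{(l+1)/2}(\alpha)+O(1)$. This fails for every other number of degrees of freedom (Theorem 2).
- For fixed $\alpha<1/2$ and large $l$, $\;0.28\,l\le c_l(\alpha)^2\le(1/2+o(1))\,l$. Moreover $c_l(\alpha)/\sqrt l\ge\Delta_l^{1/l}-o(1)$, where $\Delta_l$ is the sphere packing density of $\mathbb R^l$ (Theorem 3).

The main tool is an inequality for the overlap of two normal mixtures whose means are separated (Lemma 2). The lower bounds come from least squares problems over polyhedral cones, chosen according to $l$ and $\alpha$.

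These are worst-case statements, with $N\to\infty$ taken first. Theorem 1 improves on $\chi^2_l(\alpha)$ when $l$ is large, or when $l\ge2$ and $\alpha$ is small. We do not claim that its intervals can be computed efficiently.

Section 2 gives the setting, Sect. 3 proves Theorems 1 and 2, and Sect. 4 constructs the examples for a fixed confidence level.

## 2 Background

Norms on $\mathbb R^n$ are Euclidean, $Z$ is a standard normal vector in $\mathbb R^l$, and $\phi$ is its density. We write $\Pi_S$ for the projection onto $S$, and $f_N=N^{-1}\sum_{i=1}^NF(\cdot,\xi^i)$ for the average over an i.i.d. sample. The function $F(\cdot,\xi)$ is defined on an open set $O$.

The normal map of a function $f$ is
$$f_S^{\rm nor}(z)=f(\Pi_S(z))+z-\Pi_S(z).$$
Its zeros $z$ correspond to the solutions $\Pi_S(z)$ of the variational inequality. We use the assumptions of [8].

**Assumption 1** The vector $F(x,\xi)$ is square integrable for each $x\in O$. Almost surely $F(\cdot,\xi)$ is continuously differentiable, and both it and its derivative are Lipschitz on $O$ with a square integrable constant.

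**Assumption 2** The point $x_0\in O$ solves (1). With $z_0=x_0-f_0(x_0)$, $L=df_0(x_0)$ and the critical cone $K_0=T_S(x_0)\cap\{z_0-x_0\}^\perp$, the map $L^{\rm nor}_{K_0}$ is a homeomorphism of $\mathbb R^n$. Here $T_S$ is the tangent cone.

The following facts come from [11, 16, 17] and are reviewed in [8, Sect. 2]. Let $X\subset O$ be a closed ball around $x_0$.

(F1) The map $\Pi_S$ is affine on each cell of a polyhedral subdivision, the normal manifold of $S$. The critical cone is constant on the relative interior of each cell, and $\Pi_S(z_0+u)=x_0+\Pi_{K_0}(u)$ for small $u$.

(F2) The map $L_{K_0}^{\rm nor}$ is a homeomorphism exactly when the determinants of its linear pieces have a common nonzero sign. This property persists under small changes of $L$.

(F3) For $f$ near $f_0$ in $C^1(X)$, the map $f_S^{\rm nor}$ has a unique zero $z(f)$ near $z_0$, and $\|z(f)-z_0\|=O(\|f-f_0\|_{C^1})$. The sequence $\sqrt N(f_N-f_0)$ converges weakly in $C^1(X)$.

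As in [8], an SAA solution always means this local solution.

Let $C_0$ be the cell with $z_0$ in its relative interior. It is a face of every cell $P$ containing $z_0$. The subspace parallel to $C_0$ therefore lies in each cone generated by such a set $P-z_0$, and $\Pi_{K_0}$ is linear on these cones. Hence
$$\Pi_S(\bar z+u)=\Pi_S(\bar z)+\Pi_{K_0}(u) \tag{2}$$
whenever $\bar z\in C_0$ and both $\|\bar z-z_0\|$ and $\|u\|$ are below a fixed positive number.

Let $\Sigma_0$ be the covariance matrix of $F(x_0,\xi)$, let $l$ be its rank, and write $\Sigma_0=BB^T$ with $B\in\mathbb R^{n\times l}$. Fix a component $j$ and define
$$g(y)=\Big(\Pi_{K_0}\circ(L^{\rm nor}_{K_0})^{-1}(y)\Big)_j,\qquad \sigma=\max_i\|B^Tg_i\|, \tag{3}$$
where the $g_i$ are the gradients of the linear pieces of $g$. Thus $\sigma$ is the largest standard error among the pieces. For every $w$, the function $y\mapsto g(w+By)$ is $\sigma$-Lipschitz.

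Let $\mathcal P_l$ be the class of problems, in any dimension $n$, that satisfy Assumptions 1 and 2 with $\operatorname{rank}\Sigma_0=l$ and $\sigma>0$.

Under the *perturbation* $h\in\mathbb R^n$, one observes the functions $F(\cdot,\xi^i)-h/\sqrt N$ without knowing $h$. The target is $x_{0,N}=\Pi_S(z_{0,N})$, where $z_{0,N}=z(f_0-h/\sqrt N)$. A *method* produces an interval $I_N$ from $S$, $j$, $l$, the observed functions and their SAA solutions. It may also use auxiliary random numbers.

**Definition 1** A method has level $1-\alpha$ and critical value $c$ if, for every problem in $\mathcal P_l$ and every perturbation $h$,
$$\liminf_{N\to\infty}\Pr\big((x_{0,N})_j\in I_N\big)\ge1-\alpha,\qquad \Pr\big(\operatorname{length}(I_N)\le 2c\sigma/\sqrt N\big)\to1 .$$
The infimum of such $c$ over all methods is $c_l(\alpha)$.

Expanding the equation $f_S^{\rm nor}(z(f))=0$ with (F1) and (F3) gives
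$$\big(\Pi_S(z(f))-x_0\big)_j=g\big(f_0(x_0)-f(x_0)\big)+O(\|f-f_0\|_{C^1}^2).$$
Under the perturbation $h$, it follows that
$$\sqrt N(x_N-x_{0,N})_j\Rightarrow g(h+BZ)-g(h). \tag{4}$$
The limit is at most $\sigma\|Z\|$ in absolute value. This is the source of the benchmark $\chi^2_l(\alpha)$.

## 3 Optimal critical values for individual confidence intervals

Section 3.1 reduces the problem to one about a normal mean. Section 3.2 proves the upper bound, and Sect. 3.3 proves the matching lower bound.

### 3.1 Reduction to a normal location problem

For $c>0$ define
$$\beta_l(c)=\sup_{\pi,\psi}\ \inf_T\ \Pr\big(|T(\theta+Z)-\psi(\theta)|>c\big).$$
Here $\theta$ is independent of $Z$ and has a finitely supported law $\pi$ on $\mathbb R^l$. The function $\psi:\mathbb R^l\to\mathbb R$ is 1-Lipschitz, and $T$ is a possibly randomized estimator. It is enough to specify $\psi$ on the support of $\pi$, since real Lipschitz functions extend with the same constant.

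**Lemma 1** *Suppose that $\beta_l(c)\le\alpha$ and $c'>c$. For every 1-Lipschitz $\psi$ there is a randomized estimator $T$ such that*
$$\Pr\big(|T(\theta+Z)-\psi(\theta)|\le c'\big)\ge1-\alpha\quad\text{for all }\theta\in\mathbb R^l.$$

*Proof* Put $\delta=c'-c$. Consider sequences $(\varphi_i)_{i\in\mathbb Z}$ of nonnegative functions in $L^\infty(\mathbb R^l)$ with $\sum_i\varphi_i\le1$. Such a sequence defines a rule that returns $i\delta$ with probability $\varphi_i(y)$, and an arbitrary value with the remaining probability. These sequences form a convex set, compact in the product of the weak* topologies.

The success probability at $\theta$ is at least
$$s_\theta(\varphi)=\sum_{i:\,|i\delta-\psi(\theta)|\le c'}\int\varphi_i(y)\phi(y-\theta)\,dy,$$
which is affine and continuous in $\varphi$. Rounding estimators to the grid $\delta\mathbb Z$ shows that $\max_\varphi\sum_\theta\pi(\theta)s_\theta(\varphi)\ge1-\alpha$ for each finitely supported $\pi$. By the minimax theorem [19], any finitely many of the closed sets $\{s_\theta\ge1-\alpha\}$ have a common point. By compactness, all of them do. □

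**Proposition 1** *(a) If $\beta_l(c)\le\alpha$, then $c_l(\alpha)\le c$. (b) If $\beta_l(c)>\alpha$, then $c_l(\alpha)\ge c$.*

*Proof* (a) Fix $c'>c$ and $\varepsilon\in(0,1/2)$. Split the sample into parts of sizes $m=\lceil N^{3/4}\rceil$, $N_2=\lceil\varepsilon N\rceil$ and $N_3=N-m-N_2$. The objects below are well defined with probability tending to one. When they are not, return any interval.

The first part gives an SAA solution $z'$ of the normal map equation, with $z'-z_0=O_p(m^{-1/2})$. Following the idea of [8, Theorem 3], choose a cell $\hat C$ of least dimension among those within distance $m^{-1/3}$ of $z'$. Cells that do not contain $z_0$ are at positive distance from it, so $\hat C=C_0$ with probability tending to one. This also identifies $K_0$.

From a fixed countable dense subset of $\hat C$, choose $\bar z$ with $\|\bar z-z'\|\le\operatorname{dist}(z',\hat C)+1/N$. Put $\bar x=\Pi_S(\bar z)$. The sample Jacobian at $\bar x$, and the leading $l$ eigenpairs of the sample covariance there, give rational matrices $\hat L$ and $\hat B\in\mathbb R^{n\times l}$ with
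$$\hat L-L=O_p(m^{-1/2}),\qquad \hat B\hat B^T-\Sigma_0=o_p(1).$$
Define $\hat g$ and $\hat\sigma$ by (3) with these matrices. By (F2), the Lipschitz constant of $\hat g$ is $O_p(1)$ and $\hat\sigma\to\sigma$ in probability.

For each remaining observation form the observable vector
$$D_i=\bar x-\bar z-\big(F(\bar x,\xi^i)-h/\sqrt N\big).$$
Let $\mu$ be its mean given the first part, and put $u=z_{0,N}-\bar z=O_p(m^{-1/2})$. The equation defining $z_{0,N}$ and (2) give
$$\mu=f_0(x_{0,N})-f_0(\bar x)+u-\Pi_{K_0}(u)=\hat L^{\rm nor}_{K_0}(u)+O_p(1/m),$$
because $df_0$ is Lipschitz. Consequently
$$(x_{0,N})_j=(\bar x)_j+\hat g(\mu)+o_p(N^{-1/2}). \tag{5}$$

Let $\bar D_2$ and $\bar D_3$ be the averages of the $D_i$ over the second and third parts. By Assumption 1, the conditional law of $\sqrt{N_k}(\bar D_k-\mu)$ given the earlier parts converges weakly, in probability, to $\mathcal N(0,\Sigma_0)$ for $k=2,3$.

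Let $\hat B^+$ be the pseudoinverse of $\hat B$. Choose a rational vector $w$ within $1/N$ of $\sqrt{N_3}(I-\hat B\hat B^+)\bar D_2$, and put $\theta=\sqrt{N_3}\hat B^+\mu$. Since $I-\hat B\hat B^+$ converges to the projector onto $\ker\Sigma_0$,
$$\sqrt{N_3}\,\mu=w+\hat B\theta+o_p(1).$$
The function $\psi(y)=\hat g(w+\hat By)$ is $\hat\sigma$-Lipschitz. By (5) and the positive homogeneity of $\hat g$,
$$\sqrt{N_3}(x_{0,N}-\bar x)_j=\psi(\theta)+o_p(1). \tag{6}$$

Now let $Y=\sqrt{N_3}\hat B^+\bar D_3+\varepsilon Z'$, where $Z'$ is an independent standard normal vector. Convolution with a fixed normal density turns weak convergence into convergence in total variation. Given the first two parts, the law of $Y$ is therefore within $o_p(1)$ of $\mathcal N(\theta,(1+\varepsilon^2)I)$ in total variation.

After rescaling, Lemma 1 gives an estimator $T$ for this normal model. For every $\theta$, its error is at most $\sqrt{1+\varepsilon^2}\,c'\hat\sigma$ with probability at least $1-\alpha$. Only countably many pairs $(\psi,\hat\sigma)$ can occur for a given $S$, so $T$ can be chosen measurably. Take
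$$I_N=(\bar x)_j+N_3^{-1/2}\big(T(Y)\pm(1+\varepsilon)c'\hat\sigma\big).$$
Since $\sqrt{1+\varepsilon^2}<1+\varepsilon$ and $\sigma>0$, the remainder in (6) is absorbed and the level is $1-\alpha$. Thus $c_l(\alpha)\le(1+\varepsilon)c'/\sqrt{1-\varepsilon}$. Let $\varepsilon\downarrow0$ and $c'\downarrow c$.

(b) Suppose a method has level $1-\alpha$ and critical value $c'<c$. Choose $\psi$ and a law $\pi$ on points $y_a$ for which the infimum in the definition of $\beta_l(c)$ exceeds $\alpha$. Fix $\lambda\in(c'/c,1)$.

We realize $\lambda\psi/2$ as a coordinate of a projection, using Minty's correspondence between monotone and nonexpansive maps [13]. In $\mathbb R\times\mathbb R^l\times\mathbb R\times\mathbb R$, put
$$h_a=(0,y_a,H,0),\qquad r_a=\Big(\lambda\psi(y_a),\,0,\,0,\,\sqrt{H^2+\|y_a\|^2-\lambda^2\psi(y_a)^2}\Big).$$
Then $\|r_a\|=\|h_a\|$ and $h_a\perp r_b$ for all $a,b$. As $H\to\infty$, the differences between the last coordinates of the $r_a$ tend to zero. Since $\lambda<1$, we can fix $H$ so that $\|r_a-r_b\|\le\|h_a-h_b\|$ for all $a,b$. Then
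$$\langle h_a-r_a,\,h_b+r_b\rangle=\tfrac12\big(\|r_a-r_b\|^2-\|h_a-h_b\|^2\big)\le0,$$
with equality for $a=b$. If $S$ is the convex cone generated by the vectors $h_b+r_b$, this says that $\Pi_S(h_a)=(h_a+r_a)/2$.

Take $F(x,\xi)=x-\xi$, with $\xi$ distributed as $(0,Z,0,0)$, and take $j=1$. Both assumptions hold, with $x_0=z_0=0$, $K_0=S$ and $L_{K_0}^{\rm nor}=I$.

Let $e_1$ be the first unit vector. Each gradient $g_i$ equals $Pe_1$ for an orthogonal projector $P$, and $\|Pe_1-e_1/2\|=1/2$. Hence $\sigma\le1/2$. Also $\sigma>0$, because $\psi$ is not constant on the points $y_a$. The problem therefore belongs to $\mathcal P_l$.

Under the perturbation $h_a$, the target is $\lambda\psi(y_a)/(2\sqrt N)$. The noiseless coordinates of the observations do not depend on $a$, and a sufficient statistic for $a$ has the law of $y_a+Z$. Multiplying the midpoint of $I_N$ by $2\sqrt N/\lambda$ thus gives a randomized estimator based on $y_a+Z$. For every $a$, its error is at most $c'/\lambda<c$ with probability at least $1-\alpha-o(1)$. This contradicts the choice of $\pi$ and $\psi$. □

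Theorems 1 and 2 of [8] are stated for nonsingular $\Sigma_0$. In part (b), we may give the three noiseless coordinates independent normal noise with a small variance $\delta^2$. The sufficient statistic is unchanged, and $\sigma^2\le1/4+\delta^2$. For nonsingular problems in $\mathbb R^n$ with $n\ge4$, the optimal critical value therefore lies between $c_{n-3}(\alpha)$ and $c_n(\alpha)$.

The next result shows that any improvement on $\chi^2_l(\alpha)$ must move the center of the interval.

**Proposition 2** *Among methods whose intervals are centered at $(x_N)_j$, the infimum of the critical values at level $1-\alpha$ is $\sqrt{\chi^2_l(\alpha)}$. This remains true if Definition 1 is imposed only for $h=0$.*

*Proof* The upper bound follows from (4) and the consistent estimator $\hat\sigma$ constructed above.

For the lower bound, take $F(x,\xi)=x-\xi$ on $\mathbb R\times\mathbb R^l$, with $\xi$ distributed as $(0,Z)$, and take $j=1$. Let $v_1,v_2,\dots$ be dense in the unit sphere, and let $S_k$ be the convex cone generated by $(1,v_1),\dots,(1,v_k)$. As before, $0<\sigma\le1/2$.

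The law of $\sqrt N x_N$ is that of $\Pi_{S_k}(0,Z)$. As $k\to\infty$, this vector converges to $(\|Z\|,Z)/2$, the projection onto the second order cone. A valid critical value $c$ must therefore satisfy $\Pr(\|Z\|\le c)\ge1-\alpha$. □

### 3.2 Intervals with $(l+1)/2$ degrees of freedom

Let $\tau$ be the $\chi^2_{(l+1)/2}$ density, so that $\tau(x)$ is proportional to $x^{(l-3)/4}e^{-x/2}$.

**Lemma 2** *Let $\pi_0,\pi_1$ be finitely supported nonnegative measures on $\mathbb R^l$ with masses $w_0,w_1$. Suppose their supports are at distance at least $d\ge\sqrt{2l}$. Then $p_0=\pi_0*\phi$ and $p_1=\pi_1*\phi$ satisfy*
$$\int\min(p_0,p_1)\le16\,l\,\sqrt{w_0w_1}\;\frac{\tau(d^2/4)}{\tau(l/2)} .$$

*Proof* We may assume that both masses are positive. Put
$$t=\frac{d^2}{2l}\ge1,\qquad \kappa=t^{-(l-1)/2}e^{l(t-1)/2}.$$
Then $\tau(d^2/4)/\tau(l/2)=(t\kappa)^{-1/2}$. Throughout, $a$ and $b$ range over the supports of $\pi_0$ and $\pi_1$.

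*Step 1.* Suppose in addition that $b_1-a_1\ge\delta>0$ for all $a,b$. Write $y=(y_1,y')$ and $\Lambda=\log(p_1/p_0)$. The derivative $\partial\Lambda/\partial y_1$ is a weighted mean of the $b_1$ minus a weighted mean of the $a_1$, so it is at least $\delta$. Therefore
$$\min(p_0,p_1)=\sqrt{p_0p_1}\,e^{-|\Lambda|/2},\qquad \int e^{-|\Lambda|/2}\,dy_1\le\frac4\delta. \tag{7}$$

Let $\phi_u$ be the $\mathcal N(0,uI_{l-1})$ density, read as 1 if $l=1$. For $u\ge1$ define
$$\begin{aligned}G_u(y')&=\sum_{a,b}\pi_0(a)\pi_1(b)\,e^{-(a_1-b_1)^2/(4u)}\,\phi_u(y'-a')\,\phi_u(y'-b')\\&=\sum_{a,b}\pi_0(a)\pi_1(b)\,(4\pi u)^{-(l-1)/2}e^{-\|a-b\|^2/(4u)}\,\phi_{u/2}\Big(y'-\frac{a'+b'}2\Big).\end{aligned}$$
Maximizing each term of $p_0p_1$ over $y_1$ gives $p_0p_1\le G_1/(2\pi)$.

The first expression for $G_t$ and the Cauchy–Schwarz inequality give
$$\int\sqrt{G_t}\le e^{-\delta^2/(8t)}\sqrt{w_0w_1}.$$
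The second expression and $\|a-b\|\ge d$ give, term by term,
$$G_t\ge\kappa\;G_1*\phi_{(t-1)/2},$$
where the convolution is the identity if $t=1$. By concavity of the square root, convolution with a probability density cannot decrease $\int\sqrt{G_1}$. Hence $\int\sqrt{G_1}\le\kappa^{-1/2}\int\sqrt{G_t}$. Together with (7), this yields
$$\int\min(p_0,p_1)\le\frac{4\,e^{-\delta^2/(8t)}}{\delta\sqrt{2\pi\kappa}}\sqrt{w_0w_1}. \tag{8}$$
The same bound holds when the separation is in another coordinate or has the opposite sign.

*Step 2.* In general, put $s=d/(2\sqrt l)=\sqrt{t/2}$. Let $p_0^{k,i}$ and $p_1^{k,i}$ be the parts of $p_0$ and $p_1$ contributed by points whose $k$th coordinate lies in $[is,(i+1)s)$. Every pair $a,b$ differs by at least $2s$ in some coordinate. Therefore
$$\min(p_0,p_1)=\frac{p_0p_1}{\max(p_0,p_1)}\le\sum_{k=1}^l\sum_{|i-i'|\ge2}\frac{p_0^{k,i}p_1^{k,i'}}{\max(p_0,p_1)}\le\sum_{k=1}^l\sum_{|i-i'|\ge2}\min\big(p_0^{k,i},p_1^{k,i'}\big).$$

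For $|i-i'|=r+1$, apply (8) with $\delta=rs$. For fixed $k$ and $i'-i$, the geometric means of the masses sum to at most $\sqrt{w_0w_1}$. Thus
$$\int\min(p_0,p_1)\le\frac{8l\sqrt{w_0w_1}}{\sqrt{\pi t\kappa}}\sum_{r\ge1}\frac{e^{-r^2/16}}r\le\frac{16\,l\sqrt{w_0w_1}}{\sqrt{t\kappa}},$$
since the sum is at most $\int_0^\infty e^{-x^2/16}dx=2\sqrt\pi$. □

The halving occurs in Step 1. Raising the variance from 1 to $t$ costs a factor $t^{(l-1)/2}$ in the product $p_0p_1$, but only its square root in the overlap.

**Theorem 1** *There is an absolute constant $C\ge1$ such that, for all $l\ge1$ and $\alpha\in(0,1)$,*
$$c_l(\alpha)^2\le\chi^2_{(l+1)/2}\Big(\frac{\alpha}{C\,l^{3/2}}\Big).$$

*Proof* By Proposition 1(a), it suffices to prove that
$$\beta_l(c)\le C\,l^{3/2}\int_{c^2}^\infty\tau\qquad\text{for all }c>0. \tag{9}$$
Stirling's formula gives $1/\tau(l/2)=O(\sqrt l)$. On $[l/2,\infty)$, the derivative of $\log\tau$ lies in $[-3/2,0]$. If $c^2<l/2+2$, the integral in (9) is therefore at least $e^{-9/2}\tau(l/2)$, and (9) follows from $\beta_l\le1$.

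Assume now that $c^2\ge l/2+2$. Put $J=\lceil2c^2\rceil$ and $s=2c/J$, so that $1/2\le cs\le1$. Given $\pi$ and $\psi$, let $\pi_i$ be the restriction of $\pi$ to $\{is\le\psi<(i+1)s\}$. Write $w_i$ for its mass and $p_i=\pi_i*\phi$.

At an observed point $y$, define
$$U(k)=\sum_{i\le k}p_i(y),\qquad V(k)=\sum_{i\ge k+J}p_i(y).$$
Take the least $k$ with $U(k)\ge V(k)$, and let $T(y)$ be the midpoint of $[ks,(k+J)s]$. The joint density of observing $y$ and erring by more than $c$ is at most
$$U(k-1)+V(k)=\min\big(U(k-1),V(k-1)\big)+\min\big(U(k),V(k)\big)\le2\sum_{i'-i\ge J}\min(p_i,p_{i'}).$$

For $i'-i=J+r$ with $r\ge0$, the supports of $\pi_i$ and $\pi_{i'}$ are at distance at least $d_r=2c+(r-1)s$. Moreover
$$d_r^2/4\ge c^2-1+r/2\ge l/2 .$$
Lemma 2 and $\sum_i\sqrt{w_iw_{i+J+r}}\le1$ now give
$$\beta_l(c)\le\frac{32\,l}{\tau(l/2)}\sum_{r\ge0}\tau\big(c^2-1+\tfrac r2\big)\le\frac{64\,l}{\tau(l/2)}\int_{c^2-3/2}^\infty\tau\le\frac{64\,e^{9/4}\,l}{\tau(l/2)}\int_{c^2}^\infty\tau .$$
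This proves (9). □

### 3.3 A matching lower bound

**Theorem 2** *For each $l\ge1$ there is a constant $A_l$ such that $c_l(\alpha)^2\ge\chi^2_{(l+1)/2}(A_l\alpha)$ for all sufficiently small $\alpha$. Consequently, for fixed $l$ and $\alpha\to0$,*
$$c_l(\alpha)^2=\chi^2_{(l+1)/2}(\alpha)+O(1),$$
*and $c_l(\alpha)^2-\chi^2_\nu(\alpha)\to\infty$ whenever $0<\nu<(l+1)/2$.*

*Proof* Implied constants in this proof depend on $l$. For large $c$, take a maximal set $v_1,\dots,v_M$ of unit vectors at mutual distances at least $4/c$. Then $M\asymp c^{l-1}$.

Put $d=2c+1/c$ and $\psi(\theta)=\|\theta\|$. Let $\pi$ give mass $1/2$ to the origin and mass $1/(2M)$ to each $dv_i$. No number is within $c$ of both 0 and $d$, so
$$\beta_l(c)\ge\frac12\int\min\Big(\phi(y),\ \frac1M\sum_i\phi(y-dv_i)\Big)\,dy. \tag{10}$$

Let $t=d/2+(\log M)/d$. Then $t\ge c$ and $t^2=c^2+\log M+O(1)$. Consider the cylinders
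$$U_i=\{sv_i+u:\ t\le s\le t+1/c,\ u\perp v_i,\ \|u\|\le1\}.$$
Each lies in the open ball of radius 2 around $tv_i$, so they are disjoint. Each has volume of order $1/c$.

On $U_i$ we have $\phi(y-dv_i)/M\ge\phi(y)$ and $\|y\|^2=t^2+O(1)$. The right side of (10) is therefore at least a constant times
$$M\cdot c^{-1}\cdot M^{-1/2}e^{-c^2/2}\asymp c^{(l-3)/2}e^{-c^2/2}\asymp\int_{c^2}^\infty\tau .$$
Proposition 1(b) gives the first assertion. The others follow from Theorem 1 and the expansion
$$\chi^2_\nu(\alpha)=2\log(1/\alpha)+(\nu-2)\log\log(1/\alpha)+O(1).\qquad\square$$

For fixed $l$ and large $c$, we have shown that
$$\beta_l(c)\asymp\sqrt{\Pr(\chi^2_1>c^2)\,\Pr(\chi^2_l>c^2)} .$$
Up to constants, the best attainable error probability is the geometric mean of the one under strict complementarity and the worst one for intervals centered at the SAA solution.

## 4 Examples at a fixed confidence level

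We now fix $\alpha$ and let $l$ grow. The examples are periodic sets of means, which Proposition 1(b) converts into least squares problems over cones. The next lemma combines the strong converse argument of channel coding [20] with random labeling as used for wiretap channels [21].

**Lemma 3** *Let $p>0$, and let $y_1,\dots,y_M\in\mathbb R^l$ satisfy $\|y_a-y_b+pu\|>2c$ for all $a\ne b$ and $u\in\mathbb Z^l$. Let $q_a$ be the density of $y_a+Z$ on the torus $\mathbb R^l/p\mathbb Z^l$. Suppose a probability density $q$ and numbers $\gamma,\delta>0$ satisfy $\int_{\{q_a>\gamma q\}}q_a\le\delta$ for every $a$. Then*
$$\beta_l(c)\ge\tfrac12\Big(1-\sqrt{\delta+\gamma/M}\Big).$$

*Proof* The hypothesis gives $M^{-1}\int\max_aq_a\le\delta+\gamma/M$. For independent uniform signs $\epsilon_a$, two applications of the Cauchy–Schwarz inequality give
$$E\int\Big|\frac1M\sum_a\epsilon_aq_a\Big|\le\frac1M\int\Big(\max_aq_a\cdot\sum_aq_a\Big)^{1/2}\le\sqrt{\delta+\gamma/M}.$$
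Fix signs for which the integral on the left is at most this bound.

Let $\pi$ be uniform on the points $y_a+pu$ with $u\in\{1,\dots,R\}^l$. Set $\psi(y_a+pu)=\epsilon_ac'$, which is 1-Lipschitz when $c'$ is slightly larger than $c$. An estimate within $c$ of $\psi(\theta)$ determines its sign. Every estimator therefore has error probability at least $\frac12(1-\int|D_R|)$, where
$$D_R(y)=\frac1{MR^l}\sum_{a,u}\epsilon_a\,\phi(y-y_a-pu).$$
As $R\to\infty$, $\int|D_R|$ tends to $\int|M^{-1}\sum_a\epsilon_aq_a|$. Indeed, if $\phi$ is replaced by an integrable function of compact support, the two sides differ by boundary terms of size $O(1/R)$. The general case follows by approximation in $L^1$. □

**Theorem 3** *Fix $\alpha\in(0,1/2)$. Then*
$$0.28<\frac{\pi^2}{32\log3}\le\liminf_{l\to\infty}\frac{c_l(\alpha)^2}l\le\limsup_{l\to\infty}\frac{c_l(\alpha)^2}l\le\frac12 . \tag{11}$$
*If $\Delta_l$ is the greatest density of a packing of equal balls in $\mathbb R^l$, then also*
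$$c_l(\alpha)/\sqrt l\ge\Delta_l^{1/l}-o(1). \tag{12}$$

*Proof* Theorem 1 and the Chernoff bound for the $\chi^2$ distribution give $c_l(\alpha)^2\le l/2+O(\sqrt{l\log l})$. This is the upper bound in (11).

For the lower bound we use Construction A and the Gilbert–Varshamov bound; see [3]. Greedy selection gives a subset of $\{0,1\}^l$ with mutual Hamming distances greater than $l/4$ and with cardinality
$$M\ge\exp\big(l(\tfrac34\log3-\log2)\big)\ge e^{0.1308\,l}.$$
Multiply its elements by $b=\pi/\sqrt{2\log3}$ to obtain the $y_a$, and take $p=2b$. The separation condition of Lemma 3 holds with $c=b\sqrt l/4$.

In the angle $\vartheta=\pi y/b$, one coordinate of $y_a+Z$ has density $u_0\pm u_1$ relative to the uniform law. The sign is determined by the corresponding bit, and
$$u_0=\sum_{r\ {\rm even}}3^{-r^2}\cos r\vartheta,\qquad u_1=\sum_{r\ {\rm odd}}3^{-r^2}\cos r\vartheta,$$
with $r$ ranging over $\mathbb Z$. Let $q$ correspond to the product of the densities $u_0$. Under $q_a$, the variable $\log(q_a/q)$ is a sum of $l$ bounded i.i.d. terms whose law does not depend on $a$. By the symmetry $\vartheta\mapsto\vartheta+\pi$, their mean is
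$$I=\frac1{2\pi}\int_0^{2\pi}u_0\sum_{k\ge1}\frac{(u_1/u_0)^{2k}}{2k(2k-1)}\,d\vartheta .$$

The Fourier series give $u_0>0.975$ and $|u_1|<0.667$, so $(u_1/u_0)^2<0.47$. By Parseval's identity, the mean of $u_1^2$ is below $0.2223$. The coefficients with $k\ge3$ sum to $\log2-7/12<0.11$. Therefore
$$I\le\frac{0.2223}{0.975}\Big(\frac12+\frac{0.47}{12}+0.11\cdot0.47^2\Big)<0.129 .$$
Take $\gamma=e^{0.13\,l}$. Then $\gamma/M\to0$, and the law of large numbers allows $\delta\to0$. By Lemma 3, $\beta_l(c)>\alpha$ for large $l$. Proposition 1(b) gives $c_l(\alpha)^2\ge b^2l/16$, which completes (11).

For (12), fix $\eta\in(0,1)$. There is a packing of density at least $\Delta_l/2$ that is periodic under a cubic lattice. Scale it to have $(2\pi e)^{-l/2}e^{\eta l}$ centers per unit volume, which exceeds Poltyrev's decoding threshold [15]. The unit ball has volume at most $(2\pi e/l)^{l/2}$, so the balls of the packing have radius
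$$r\ge(\Delta_l/2)^{1/l}e^{-\eta}\sqrt l .$$

Apply Lemma 3 to the centers in one period, with any $c<r$, uniform $q$, and $\gamma=Me^{-\eta l/2}$. Replace the period by larger and larger multiples. Then $\gamma q$ remains equal to $(2\pi e)^{-l/2}e^{\eta l/2}$, while $q_a(y_a+Z)\to\phi(Z)$. In the limit,
$$\beta_l(c)\ge\tfrac12\Big(1-\sqrt{\Pr\big(\|Z\|^2\le(1-\eta)l\big)+e^{-\eta l/2}}\Big).$$
This exceeds $\alpha$ for large $l$, so $c_l(\alpha)\ge r$. Since $\eta$ is arbitrary, (12) follows. □

With Minkowski's bound $\Delta_l\ge2^{-l}$, inequality (12) gives only the constant $1/4$ in (11). The binary example does better because Lemma 3 does not require the periodic copies of a single point to be far apart.

We have not determined the constant in (11). By (12), a bound $c_l(\alpha)^2\le(\kappa+o(1))\,l$ implies $\Delta_l\le(\kappa+o(1))^{l/2}$. The value $\kappa=1/2$ from Theorem 1 recovers the exponent of Blichfeldt [1], and any $\kappa<0.435$ would improve the exponent of Kabatiansky and Levenshtein [6]. Whether $l/2$ degrees of freedom are also necessary at a fixed confidence level remains open.
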